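# Sharp Causal Bounds for Weakly Invalid Instruments under Weak Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang & Kocaoglu (2024) bound a causal effect when the confounder has entropy at most $\theta$ and the direct effect of the instrument passes through a mediator of entropy at most $\phi$. Their bounds come from a mutual information relaxation. We characterize the sharp bounds in the same model, for all budgets and all finite alphabets. For strictly positive data, the sharp bounds are strictly tighter whenever the positive budgets affect the relaxation. They can be computed to high precision in polynomial time if the treatment and the instrument have boundedly many states. The problem is NP-hard if either alphabet grows, even when the other two variables are binary. For a binary instrument and a nonbinding confounder budget, we give an explicit formula that extends the Balke–Pearl bounds. In the drug example of Jiang & Kocaoglu, this formula identifies the sign of the effect up to $\phi\approx0.44$ bits, while their bounds lose it by $0.0054$ bits.

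## 1. Introduction

An instrumental variable (IV) $Z$ carries information about the effect of a treatment $X$ on an outcome $Y$ despite an unobserved confounder $U$. A standard example is the assignment in a trial with imperfect compliance. Two difficulties limit its use. A valid instrument usually confines the effect only to an interval (Manski, 1990; Balke & Pearl, 1997). The instrument may also be invalid, for instance because the assignment has a placebo effect.

Jiang & Kocaoglu (2024) treat both difficulties with entropy. They limit the entropy of $U$, and they measure the edge $Z\to Y$ by the least entropy of a mediator that can replace it. Their main result, Theorem 4.2 of that paper, turns these two quantities into mutual information constraints on a counterfactual distribution. The resulting bounds are valid. However, a distribution can satisfy those constraints without arising from any model with the stated entropies. This leaves open what the assumptions actually identify, and whether it can be computed.

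This paper answers both questions.

- We give an exact finite program for the identified set, with or without exchangeability. Its latent state spaces do not depend on the outcome. For positive data it strictly improves every earlier bound that is affected by the positive budgets (Theorem 4.1).
- We determine which alphabets may grow. Unless P = NP, high-precision sharp bounds for general budgets are computable in polynomial time exactly when both $|X|$ and $|Z|$ are bounded (Theorem 4.2).
- For a binary instrument and a nonbinding $\theta$, we reduce the sharp bounds to an explicit function of two scalars (Theorem 4.3). We also show that a small violation costs $O(\phi/\log(1/\phi))$, where the relaxation charges order $\sqrt\phi$ (Proposition 4.4).

Proofs are in the appendices.

## 2. Backgrounds

**Notations** The observed variables take values in finite sets $\mathcal X,\mathcal Y,\mathcal Z$ of sizes $n,m,l$. We write $\pi_z=P(z)$ and assume $\pi_z>0$. Logarithms are in base 2 and $a_+=\max(a,0)$. The binary entropy function is $h$, and $h^{-1}$ takes values in $[0,1/2]$.

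**Weakly Invalid Instruments** A *model* is a distribution

$$P(u)\,P(z,x|u)\,P(w|z)\,P(y|x,u,w)\tag{1}$$

with countable latent variables $U$ and $W$. The counterfactual $Y_x$ is drawn from $P(\cdot|x,U,W)$, independently of $(Z,X)$ given $(U,W)$.

**Assumption 2.1** (Entropy budgets). $H(U)\le\theta$ and $H(W)\le\phi$, where $\theta,\phi<\infty$.

**Assumption 2.2** (Exchangeability). $Z\perp\!\!\!\perp U$.

The least $H(W)$ that reproduces a given $P(z,x,y,u)$ is the graph-specific conditional common entropy $\mathrm{CCE}_{\mathcal D}(Z;Y|X,U)$ of Jiang & Kocaoglu. Assumption 2.1 is therefore the hypothesis of their theorem, with $\phi$ read as an upper bound. Their proof uses it in this form, and uses exchangeability in the form of Assumption 2.2. We always impose Assumption 2.1, and impose Assumption 2.2 only where stated.

**Partial Identification of Causal Effect** For an event $E\subseteq\mathcal Y$, our targets are

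$$\tau=\sum_x\lambda_xP(Y_x\in E).$$

They include $P(Y_t=y_0)$ and the average causal effect (ACE) on a binary outcome. The *identified set* $\mathcal I(\theta,\phi)$ consists of the values of $\tau$ over all models that satisfy the assumptions and reproduce $P(z,x,y)$. Its infimum $LB$ and supremum $UB$ are the *sharp bounds*.

Jiang & Kocaoglu bound $P(Y_t=y_0)$ by optimizing over laws $B$ of $(Z,X,Y_t)$ with $B(z,x)=P(z,x)$ and $B(z,t,y)=P(z,t,y)$. Their constraint is

$$I(Y_t;X,Z)\le\theta+\phi.\tag{2}$$

Under Assumption 2.2 they replace it by

$$I(Y_t;X|Z=z)\le\theta\ \ \forall z,\qquad I(Y_t;Z)\le\phi.\tag{3}$$

We denote their bounds by $LB_{JK}$ and $UB_{JK}$.

## 3. Canonical Latent Variables

### 3.1. Definition and Properties

A *weighted family* in a polytope $D$ is a countable collection $(p_u,v_u)$ of points $v_u\in D$ with positive weights summing to one. We compare families in the order of Blackwell (1953).

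**Definition 3.1.** A family $(p'_s,v'_s)$ is a *spread* of $(p_u,v_u)$ if some coupling $\gamma$ of $p$ and $p'$ satisfies

$$\sum_s\gamma(u,s)\,v'_s=p_uv_u\quad\forall u.\tag{4}$$

**Lemma 3.2.** *Every weighted family in $D$ with $H(p)<\infty$ has a spread with $H(p')\le H(p)$ that has at most one point in the relative interior of each face of $D$.*

This adapts the distinct-supports argument of Kumar et al. (2014, Lemma 2) from a simplex to a polytope.

### 3.2. Canonical Latent Variables in the Causal Graph

**Definition 3.3** (Canonical model). A model is *canonical* if the following hold.

- The states of $W$ are the nonempty subsets $w\subseteq\mathcal Z$, and $P(w|z)=0$ unless $z\in w$.
- The states of $U$ are the nonempty subsets $u\subseteq\mathcal Z\times\mathcal X$, and $P(u,z,x)=0$ unless $(z,x)\in u$. Under Assumption 2.2, only subsets that meet every $\{z\}\times\mathcal X$ are used.

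States may have probability zero. Thus $W$ has $2^l-1$ states. The confounder has $2^{nl}-1$ states, or $(2^n-1)^l$ under Assumption 2.2.

**Theorem 3.4.** *For every model with finite latent entropies, some canonical model has the same law of $(Z,X,Y_x)$ for every $x$, and has no larger $H(U)$ and no larger $H(W)$. Assumption 2.2 is preserved.*

### 3.3. Merging Outcomes

The outcome mechanism still has a number of parameters that grows with $m$. The next lemma removes this dependence.

Let $A$ be a nonnegative matrix with $l$ rows. The *type* of $v\in\mathbb R^l$ is the list of signs of $\det[M\,|\,v]$, where $M$ runs over all choices of $l-1$ columns of $[A\,|\,I_l]$.

**Lemma 3.5.** *Suppose $v_1,\dots,v_k$ have the same type. Then every $\beta\ge0$ with $A\beta=\sum_iv_i$ can be written as $\sum_i\beta_i$ with $\beta_i\ge0$ and $A\beta_i=v_i$.*

This is a form of the known additivity of fibers within a chamber (compare Billera & Sturmfels, 1992).

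## 4. Application of Canonical Latent Variables in the IV Graph

### 4.1. Sharp Bounds on the Causal Effect

We begin with the drug trial used by Jiang & Kocaoglu.

| | Assigned ($Z=1$) | Not assigned ($Z=0$) |
|---|---|---|
| Drug ($X=1$) | 196 / 282 | 0 / 0 |
| No drug ($X=0$) | 131 / 230 | 147 / 488 |

*Table 1.* Recovered patients ($Y=1$) out of all patients in each cell.

If the assignment is a valid instrument, the ACE is at least $0.081$. To learn how large a placebo effect this conclusion survives, we need bounds whose endpoints are attained by actual models.

Let $LB^\circ$ and $UB^\circ$ be the values of the Jiang–Kocaoglu program after deleting every information constraint with a positive right-hand side. For $\theta,\phi>0$ these are the no-assumption bounds. For (3) with $\theta>0=\phi$ they are the natural bounds, which use only $Y_t\perp\!\!\!\perp Z$.

**Theorem 4.1** (Sharp bounds). *Let $g(u,z,x)\ge0$ and the conditional distributions $K(w|z)$ and $b(y|x,u,w)$ have the states and supports of Definition 3.3. Put $p_u=\sum_{z,x}g(u,z,x)$ and $q_w=\sum_z\pi_zK(w|z)$.*

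*(a) The set $\mathcal I(\theta,\phi)$ is compact. It is exactly the set of values of*

$$\sum_x\lambda_x\sum_{u,w}p_uq_w\,b(E|x,u,w)$$

*subject to*

$$\begin{aligned}
&\sum_{u,w}g(u,z,x)K(w|z)\,b(y|x,u,w)=P(z,x,y)\quad\forall z,x,y,\\
&H(p)\le\theta,\qquad H(q)\le\phi,\\
&\sum_xg(u,z,x)=\pi_zp_u\quad\forall u,z\qquad\text{(only under Assumption 2.2).}
\end{aligned}\tag{5}$$

*(b) Let $\tau=P(Y_t=y_0)$ and $\mathcal I(\theta,\phi)\ne\emptyset$. Then $LB_{JK}\le LB\le UB\le UB_{JK}$. If $P(z,t,y)>0$ for all $z,y$, then*

$$LB_{JK}>LB^\circ\ \Rightarrow\ LB>LB_{JK},\qquad UB_{JK}<UB^\circ\ \Rightarrow\ UB<UB_{JK}.$$

For positive data, then, the relaxation can be sharp only when the positive budgets contribute nothing to it.

### 4.2. Computing the Sharp Bounds

Program (5) is nonconvex. Take $P,\lambda,\theta,\phi$ and $\delta\in(0,1)$ to be rational inputs written in binary. An algorithm *computes the sharp bounds to accuracy $\delta$* if it does one of the following.

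- It correctly reports that $\mathcal I(\theta,\phi)=\emptyset$.
- It returns an interval $[\hat L,\hat U]\supseteq\mathcal I(\theta,\phi)$ whose endpoints each lie within $\delta$ of a point of $\mathcal I((1+\delta)\theta,(1+\delta)\phi)$.

The returned interval is always valid, and the models that certify its endpoints fit the data exactly. The slack in the budgets avoids exact comparisons between entropies.

**Theorem 4.2** (Complexity).

*(a) For fixed $n$ and $l$, the sharp bounds can be computed in time polynomial in the input length, and hence in $m$ and $\log(1/\delta)$. This holds with or without Assumption 2.2.*

*(b) Under Assumption 2.2 with $\phi=0$, polynomial time also suffices for fixed $n,m$ and arbitrary $l$.*

*(c) Under Assumption 2.2, computing the sharp bounds on $P(Y_t=y_0)$ is NP-hard in each of the following cases, even given that $\mathcal I(\theta,\phi)\neq\emptyset$:*

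- *(i) $l=m=2$, $\theta=3/2$ and $\phi=0$;*
- *(ii) $n=m=2$ and $\theta=l$.*

Without entropy constraints, a valid binary instrument gives explicit bounds (Theorem 4.3), so the hardness in (i) comes from the confounder budget. By (b), the hardness in (ii) comes from the direct effect.

### 4.3. An Explicit Formula for Binary Instruments

Let $\mathcal Z=\{0,1\}$ and $f_z(x)=P(x|z)$. For $\alpha=(\alpha_0,\alpha_1)$ with $0<\alpha_z\le\pi_z$ and for $A\subseteq\mathcal Y$, define

$$C_z(x,A)=\sum_{y\in A}\frac{P(z,x,y)}{\alpha_z},\qquad O_x(A)=\sum_{y\in A}\min_z\frac{P(z,x,y)}{\alpha_z},$$

$$\Delta_x=1-f_0(x)-f_1(x)+O_x(\mathcal Y).$$

One can read $\alpha_z$ as the probability that $Z=z$ and the mediator conceals the assignment. Let $\Omega$ be the set of $\alpha$ with

$$H(\pi_0-\alpha_0,\ \pi_1-\alpha_1,\ \alpha_0+\alpha_1)\le\phi,\qquad\Delta_x\ge0\quad\forall x.\tag{6}$$

**Theorem 4.3.** *Suppose Assumption 2.2 holds, $\theta\ge H(X|Z=0)+H(X|Z=1)$ and $\phi<H(Z)$. A compatible model exists if and only if $\Omega\ne\emptyset$. For $\emptyset\ne E\subsetneq\mathcal Y$, put*

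$$e=\min\Big\{f_0(t),\ f_1(t),\ O_t(E),\ \min_{x\ne t}\Delta_x\Big\},$$

$$L_{t,E}(\alpha)=P(X=t,Y\in E)+\sum_{z=0}^1\alpha_{1-z}\big(f_z(t)-C_z(t,E^c)-e\big)_+.$$

*The sharp bounds on $P(Y_t\in E)$ are*

$$LB=\min_\Omega L_{t,E},\qquad UB=1-\min_\Omega L_{t,E^c}.$$

*If $X$ is binary, the sharp lower bound on $P(Y_1\in E)-P(Y_0\in E)$ is $\min_\Omega(L_{1,E}+L_{0,E^c})-1$.*

At $\phi=0$ we have $\alpha=\pi$, and for binary variables the formula gives the bounds of Balke & Pearl (1997).

The next result quantifies the gain at small $\phi$, for any number of instrument values.

**Proposition 4.4.** *Suppose Assumption 2.2 holds, $Y$ is binary, $\theta\ge1$ and $\mathcal I(\theta,0)\ne\emptyset$. Let $\tau=P(Y_t=1)$, and let $r=\max_zP(t,1|z)$ be the natural lower bound. Assume $r<1$ and $P(t,1|z^\circ)<r$ for some $z^\circ$. Then there is $c>0$ such that, for all small $\phi$,*

$$LB_{JK}\le r-c\sqrt\phi,\qquad LB\ge r-\frac{h^{-1}(\phi)}{\min_z\pi_z}=r-O\Big(\frac{\phi}{\log(1/\phi)}\Big).$$

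### 4.4. Instrumental Variable Verification

Feasibility of (5) is a necessary and sufficient test of the budgets. In the setting of Theorem 4.3 the test is (6), which at $\phi=0$ is the instrumental inequality of Pearl (1995).

The test statistic $\mathrm{CCE}_{\mathcal{IV}}(Z;Y|X)$ of Jiang & Kocaoglu is the least $\theta$ with $\mathcal I(\theta,0)\neq\emptyset$ under Assumption 2.2. They approximate it by an iteration whose guarantee is stationarity. We obtain a global guarantee.

**Corollary 4.5.** *If $n,l$ are fixed, or if $n,m$ are fixed, then in polynomial time one can compute $\mathrm{CCE}_{\mathcal{IV}}(Z;Y|X)$ to additive error $\delta$ or report that no IV model fits.*

Indeed, canonical models have $H(U)\le nl$. It suffices to bisect on $\theta\in[0,nl]$, using Theorem 4.2 with accuracy $\delta/(2nl)$.

## 5. Related Work

**Bounding the Causal Effect** Balke & Pearl (1997) gave the sharp bounds for a valid instrument and binary variables. Kitagawa (2021) treated general outcomes, and Boushehrian et al. (2026) study analytical bounds for categorical variables. These works place no limit on the confounder. Without an instrument, Jiang et al. (2023) introduced the mutual information relaxation, and Zhang (2024) obtained tight bounds when the whole marginal $P(U)$ is known.

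**Invalid Instruments** Finkelstein et al. (2021) proposed measuring an edge by the least entropy of a mediator. Other sensitivity analyses use different models. Diegert et al. (2026) obtain identified sets under polyhedral relaxations of exclusion and exogeneity. Olivas-Martinez & Tchetgen Tchetgen (2026) give sharp IV bounds under the marginal sensitivity model. The mixture step in Appendix F follows the contaminated-data reasoning of Horowitz & Manski (1995). For the two-budget entropy model, the best earlier bounds we know are those of Jiang & Kocaoglu (2024).

**Common Entropy and Its Computation** Kumar et al. (2014) showed that the common entropy of two variables is attained with at most $2^k-1$ states, where $k$ is the smaller alphabet size. Theorem 3.4 extends this to two latent variables while preserving exchangeability and the interventional laws. Bruno & Vaccaro (2026) proved that common entropy is NP-hard when both alphabets grow. Our reductions have only one growing alphabet and start from PARTITION, in the spirit of Kovačević et al. (2012). Reducing a factorization problem to polynomial systems in boundedly many variables is the strategy of Arora et al. (2012) for nonnegative rank.

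## 6. Case Study: The Drug Trial

Consider Table 1 under Assumption 2.2 with $\theta\ge1$. Since $H(X|Z=0)=0$, Theorem 4.3 applies.

**The Relaxation** For both $t=0$ and $t=1$, the data allow

$$P(Y_t=1|Z=0)=\tfrac{147}{488},\qquad P(Y_t=1|Z=1)=\tfrac{196}{512}.$$

This choice has ACE zero and $I(Y_t;Z)\approx0.00534$. The Jiang–Kocaoglu bounds therefore include zero for every $\phi\ge0.0054$.

**The Sharp Bound** Let $\epsilon=h^{-1}(\phi)\le0.1$. The conditions $\Delta_x\ge0$ hold for all $\alpha$. In the range $\alpha_z\ge\pi_z-0.1$, we have $e=0$ for $L_{1,\{1\}}$ and $e=0.099/\alpha_1$ for $L_{0,\{0\}}$. The function to minimize is then

$$F(\alpha)=-0.463+\tfrac{282}{512}\alpha_0+\alpha_1-0.086\,\frac{\alpha_0}{\alpha_1}-0.147\,\frac{\alpha_1}{\alpha_0}.$$

A distribution with entropy at most $\phi$ has an atom of mass at least $1-\epsilon$ (Appendix G). Hence $\Omega$ lies in the triangle $\alpha\le\pi$, $\alpha_0+\alpha_1\ge1-\epsilon$. On this triangle $F$ increases in each coordinate, and it is concave along the edge $\alpha_0+\alpha_1=1-\epsilon$. Its minimum is thus at $(\pi_0-\epsilon,\pi_1)$ or $(\pi_0,\pi_1-\epsilon)$. Both points belong to $\Omega$, so evaluating $F$ there gives the sharp bound.

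| $\epsilon$ | 0 | 0.01 | 0.05 | 0.09 | 0.092 |
|---|---|---|---|---|---|
| $\phi$ (bits) | 0 | 0.081 | 0.286 | 0.436 | 0.443 |
| Sharp lower bound on ACE | 0.0816 | 0.0730 | 0.0378 | 0.0012 | −0.0007 |

*Table 2.* Sharp lower bounds for the drug trial.

The ACE is positive for all $\phi\le0.436$. This is about 80 times the budget at which the relaxation has already lost the sign.

## 7. Discussion

We have characterized what the two entropy budgets identify and determined when the answer can be computed. The drug trial shows that the gap from the mutual information relaxation can change the conclusion of a sensitivity analysis.

Some limits remain. The polynomial in Theorem 4.2(a) has a large exponent, so a practical method for a binding $\theta$ needs further work. The hardness results concern high precision and do not exclude coarser approximation. All results treat $P(z,x,y)$ as known.

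## A. Proof of Lemma 3.2

A spread of a spread is a spread, by composing the kernels $\gamma(s|u)$.

**Finite families.** Let $F_u$ be the face whose relative interior contains $v_u$, and suppose $F_1=F_2$. If $v_1=v_2$, merge the two points. This gives a spread and does not increase entropy. Otherwise put

$$v_1'=v_1+a\,p_2(v_1-v_2),\qquad v_2'=v_2-a\,p_1(v_1-v_2),$$

where $a>0$ is the largest value that keeps both points in $F_1$. One of the new points lies in a proper face of $F_1$.

Both $v_1$ and $v_2$ lie on the segment $[v_1',v_2']$. Their barycentric coordinates define a spread with weights $p_1',p_2'$. These satisfy $p'_1+p'_2=p_1+p_2$ and

$$p_1'v_1'+p_2'v_2'=p_1v_1+p_2v_2=p_1v_1'+p_2v_2'.$$

Since $v_1'\ne v_2'$, we get $p_i'=p_i$, so the entropy is unchanged.

Each operation decreases the positive integer $\sum_u(1+\dim F_u)$. The process therefore ends with the required family.

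**Countable families.** Keep the first $k$ points. Spread the rest, of total mass $\eta_k$, onto the $N$ vertices of $D$. The resulting finite family has entropy at most

$$\sum_{u\le k}p_u\log\frac1{p_u}+\eta_k\log\frac N{\eta_k},$$

which tends to $H(p)$.

The finite case now gives spreads with at most $f$ points, where $f$ is the number of faces. Index the points by $s\in\{1,\dots,f\}$, adding unused labels if needed. Along a diagonal subsequence, all points $v'_s$ and all kernels $\gamma(\cdot|u)$ converge. Equation (4) passes to the limit, and the weights converge by dominated convergence. The limit is a finite spread of entropy at most $H(p)$. Apply the finite case once more. ∎

## B. Proof of Theorem 3.4

Write $b(y|x,u,w)=P(y|x,u,w)$ and $K(w|z)=P(w|z)$.

**The confounder.** Let $p_u=P(u)$ and $v_u=P(Z,X|u)$. Let $D$ be the simplex on $\mathcal Z\times\mathcal X$. Under Assumption 2.2, take instead

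$$D=\Big\{v\ge0:\sum_xv(z,x)=\pi_z\ \ \forall z\Big\}.$$

In both cases the nonempty faces of $D$ correspond to the supports in Definition 3.3.

Given any spread, define a new confounder $S$ by $P(s)=p'_s$ and $P(z,x|s)=v'_s(z,x)$, and set

$$b'(y|x,s,w)=\sum_u\gamma(u|s)\,b(y|x,u,w).$$

By (4), for all $z,x',x,w,y$,

$$\sum_sp'_sv'_s(z,x')\,b'(y|x,s,w)=\sum_up_uv_u(z,x')\,b(y|x,u,w).$$

Multiplying by $K(w|z)$ shows that the law of $(Z,X,W,Y_x)$ is unchanged. Assumption 2.2 is preserved because $v'_s\in D$. We choose the spread given by Lemma 3.2.

**The mediator.** Apply Lemma 3.2 to $q_w=P(w)$ and $v_w=P(Z|w)$ in the simplex on $\mathcal Z$. Set

$$K'(s|z)=\frac{q'_sv'_s(z)}{\pi_z},\qquad b'(y|x,u,s)=\sum_w\gamma(w|s)\,b(y|x,u,w).$$

By (4), $\sum_sK'(s|z)\gamma(w|s)=q_wv_w(z)/\pi_z=K(w|z)$. Hence $K'$ is a channel, and the law of $(Z,X,U,Y_x)$ is unchanged. The output law of $K'$ is $q'$, whose entropy is at most $H(W)$. ∎

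## C. Proof of Lemma 3.5

Determinants are linear in the last column, so $v=\sum_iv_i$ has the same type as each $v_i$.

Let $J$ be a linearly independent set of columns of $A$, and extend it to a basis with columns of $I_l$. By Cramer's rule, the type of a vector determines the signs of its coordinates in this basis. So if $v$ is a nonnegative combination of $J$, then so is each $v_i$. By uniqueness, the coefficients of the $v_i$ sum to those of $v$.

Assign to $\beta_1$ the coordinates of $\beta$ that belong to zero columns of $A$, and delete those columns. Since $A\ge0$, the set $\{\beta\ge0:A\beta=v\}$ is now a polytope. Each of its vertices is supported on linearly independent columns, so it splits as required by the previous paragraph. Convex combinations of these splittings handle every $\beta$. ∎

## D. Proof of Theorem 4.1

**(a)** The feasible points of (5) are exactly the canonical models that fit the data and satisfy the assumptions. Their objective value is $\tau$. By Theorem 3.4, they give all of $\mathcal I(\theta,\phi)$. The feasible set is compact and the objective is continuous.

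**(b)** We first prove a strict form of the data processing inequality.

*Claim.* Let $R-V-S$ be a Markov chain with $H(V)\le\kappa$, where $0<\kappa<\infty$. Suppose some value $r_0$ has $P(r_0,s)>0$ for all $s$. Then $I(R;S)<\kappa$.

We have $I(R;S)\le\min\{I(R;V),I(V;S)\}\le H(V)\le\kappa$. Equality throughout forces $V=f(R)=f'(S)$ almost surely, for some functions $f,f'$. Then $f'(s)=f(r_0)$ for all $s$, so $V$ is constant. This contradicts $H(V)=\kappa>0$ and proves the claim.

Every model has the Markov chain $(Z,X)-(U,W)-Y_t$, with $H(U,W)\le\theta+\phi$. Under Assumption 2.2 it also has the chain $Z-W-Y_t$. Given $Z=z$, it then has the chain $X-U-Y_t$, with $H(U|Z=z)\le\theta$. So its law $B$ of $(Z,X,Y_t)$ satisfies (2) or (3), which gives the weak inequalities.

Now suppose $P(z,t,y)>0$ for all $z,y$. The claim applies to each of these chains, so $B$ satisfies strictly every constraint with a positive right-hand side.

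Let $B$ come from a model attaining $UB$, and let $B^\circ$ attain $UB^\circ$. The constraints with zero right-hand side are linear, because the law of $(Z,X)$ is fixed. By continuity, $(1-a)B+aB^\circ$ is feasible for the Jiang–Kocaoglu program for small $a>0$. If $UB^\circ>UB_{JK}\ge UB$, then

$$UB_{JK}\ge(1-a)\,UB+a\,UB^\circ>UB.$$

The lower bound is symmetric. ∎

## E. Proof of Theorem 4.2

We use the following published results.

- For a fixed number of real variables, all sign vectors realized by a finite list of rational polynomials can be listed in time polynomial in their number, degrees and coefficient lengths. In particular, satisfiability of a Boolean combination of polynomial inequalities is decidable in polynomial time (Collins, 1975; Basu et al., 2006).
- Every first-order formula over the reals has a quantifier-free equivalent (the Tarski–Seidenberg theorem; see Basu et al., 2006).
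- PARTITION is NP-complete (Karp, 1972). Its input is positive integers $N_1,\dots,N_k$ with sum $T$, where $k\ge2$. With $c_i=N_i/T$, it asks whether some $S$ has $c(S):=\sum_{i\in S}c_i=1/2$.

### E.1. Part (a)

**Step 1: merging outcomes.** The vector $\xi=(g,K)$ has constant dimension. Let $A_x(\xi)$ be the matrix with entry $g(u,z,x)K(w|z)$ in row $z$ and column $(u,w)$. Put $v_{xy}=(P(z,x,y))_z$ and $\beta_{xy}=(b(y|x,u,w))_{u,w}$. The constraints on $b$ are

$$A_x\beta_{xy}=v_{xy},\qquad\beta_{xy}\ge0,\qquad\sum_y\beta_{xy}=\mathbf 1.$$

The types of the $v_{xy}$ relative to $A_x(\xi)$ are given by the signs of $O(m)$ polynomials in $\xi$ of constant degree. List their polynomially many sign vectors.

Fix one sign vector and impose it on $\xi$. For each $x$, group the outcomes by their type and by whether they lie in $E$. The number of groups $G$ is bounded by a constant. Replace the constraints on $b$ by

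$$A_x\beta_{xG}=\sum_{y\in G}v_{xy},\qquad\beta_{xG}\ge0,\qquad\sum_G\beta_{xG}=\mathbf 1.$$

Summing within groups turns an original solution into a merged one, and Lemma 3.5 gives the converse. The objective depends only on $\xi$ and the $\beta_{xG}$. Thus (5) is a union of polynomially many programs, each with a constant number of variables.

**Step 2: approximating entropy.** Fix an integer $r\ge2$. On $[0,2^{-r}]$, replace $-s\log s$ by $0$. On $(2^{-j-1},2^{-j}]$ with $0\le j<r$, use

$$-s\log s=s\Big(j+\frac1{\ln 2}\sum_{i\ge1}\frac{(1-2^js)^i}{i}\Big).$$

Truncate the series after $r$ terms and round $1/\ln2$ to $r$ binary places. This gives a piecewise polynomial $\tilde H$ of degree $O(r)$ with $|\tilde H-H|=O(r2^{-r})$. It has polynomially many pieces, since the number of latent states is constant.

If $\theta>0$, choose $r$ so that the error is at most $\delta\theta/2$, and impose $\tilde H(p)\le\theta+\delta\theta/2$. This constraint follows from $H(p)\le\theta$ and implies $H(p)\le(1+\delta)\theta$. The required $r$ is polynomial in the input length. If $\theta=0$, impose $p_u(1-p_u)=0$ for all $u$. Treat $\phi$ in the same way.

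**Step 3: bisection.** The set $\tilde{\mathcal I}$ of objective values of the modified programs satisfies

$$\mathcal I(\theta,\phi)\subseteq\tilde{\mathcal I}\subseteq\mathcal I((1+\delta)\theta,(1+\delta)\phi).$$

We can decide in polynomial time whether $\tilde{\mathcal I}$ meets a given rational interval. If $\tilde{\mathcal I}$ is empty, report that $\mathcal I(\theta,\phi)$ is empty. Otherwise, bisection on $[-\|\lambda\|_1,\|\lambda\|_1]$ gives an interval containing $\tilde{\mathcal I}$ whose endpoints are within $\delta$ of it. ∎

### E.2. Part (b)

Here $W$ is constant. Apply Lemma 3.2 to the points $v_u=(b(\cdot|x,u))_x$ in a product of $n$ simplices. Let $S$ be independent of $Z$ with law $p'$. Give state $s$ the outcome mechanism $v'_s$ and the treatment mechanism $\sum_u\gamma(u|s)P(x|z,u)$. By (4), each law of $(Z,X,Y_x)$ is preserved. So $(2^m-1)^n$ confounder states suffice.

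Consider the statement that some conditional distribution $a(x|u)$ satisfies

$$\sum_up_u\,a(x|u)\,b(y|x,u)=R(x,y)\quad\forall x,y.$$

It has a quantifier-free equivalent in $(p,b,R)$ that depends only on $n$ and $m$. Substitute $R=P(X,Y|z)$ and take the conjunction over $z$. This describes the compatible pairs $(p,b)$ by $O(l)$ polynomials of constant degree in a constant number of variables. Steps 2 and 3 above now apply. ∎

### E.3. Part (c)(i)

Let $Z$ be a uniform bit and $\mathcal X=\{0,1,\dots,k\}$. Set

$$P(X=0,Y=0|z)=\tfrac12,\qquad P(X=i,Y=z|z)=\tfrac{c_i}2\quad(i\ge1).$$

Take $\tau=P(Y_0=1)$, $\theta=3/2$, $\phi=0$ and $\delta=1/(20T)$.

*The instance is feasible.* Let $U$ be a uniform bit. If $U=Z$, draw $X$ from $c$, and otherwise set $X=0$. Put $Y_0=0$ and $Y_i=U$ for $i\geq1$.

*A partition $S$ gives $\hat U\ge1/2$.* Use three states of masses $\frac12,\frac14,\frac14$, so that $H(U)=3/2$.

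- The first state has $X=0$ and $Y_0=0$.
- The second draws $X=i$ with probability $2c_i$, from $S$ if $Z=0$ and from $S^c$ if $Z=1$. It has $Y_0=1$, and $Y_i=\mathbf 1\{i\notin S\}$ for $i\ge1$.
- The third is the second with $S$ and $S^c$ exchanged.

This model fits the data and has $\tau=1/2$.

*If $\hat U\ge1/2$, a partition exists.* There is a compatible model with $H(U)\le\frac32(1+\delta)$ and $\tau\ge\frac12-\delta$. Call $u$ *active* if $b(1|0,u)>0$. The active states have total mass $\beta\ge\frac12-\delta$. They never take treatment $0$, since $P(X=0,Y=1)=0$.

For an active $u$, let $S_z$ be the support of $P(X|z,u)$. If $i\in S_z$ then $b(z|i,u)=1$, so $S_0$ and $S_1$ are disjoint. Also $p_u\le P(X\in S_z|z)=c(S_z)/2$ for both $z$.

Suppose there is no partition. Then $\min_zc(S_z)\le\frac12-\frac1{2T}$, so active states have $\log(1/p_u)\ge2+1/T$. The other states have $p_u\le\frac12+\delta$, so $\log(1/p_u)\ge1-3\delta$. Hence

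$$H(U)\ge1+\beta\Big(1+\frac1T\Big)-3\delta\ge\frac32+\frac1{2T}-5\delta>\frac32(1+\delta),$$

a contradiction. ∎

### E.4. Part (c)(ii)

Let $Z=(i,j)\in\{1,\dots,k\}\times\{0,1\}$ have probability $c_i/2$. The observed outcome is always $0$. The propensities $r_z=P(X=1|z)$ are

$$r_{(i,1)}=\frac ik,\qquad r_{(i,0)}=\frac ik-d,\qquad d=\frac1{k(100T)^2}.$$

Put $\bar r=\mathbb E\,r_Z$ and $\zeta=d/(100T)$. Take $\tau=P(Y_1=0)$, $\theta=2k$ and $\delta=\zeta/k$. Choose a rational

$$\phi\in\big[H(c)+\tfrac12,\ H(c)+\tfrac12+\zeta\big],$$

which can be done in polynomial time. Constant $U$ and $W$ fit the data, so the instance is feasible.

*A partition $S$ gives $\hat L\le\bar r+d/4$.* Let $W=(i,1)$ if $i\in S$, and $W=Z$ otherwise. Then $H(W)=H(c)+\frac12$. Let $V$ be uniform on $[0,1]$ and independent of $Z$. Let $U$ record which of the $2k$ intervals cut out by the $r_z$ contains $V$, so $H(U)\le\theta$. Set

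$$X=\mathbf 1\{V\le r_Z\},\qquad Y_1=\mathbf 1\{V>r_W\},\qquad Y_0=0.$$

Since $r_W\ge r_Z$, this model fits the data. It has $\tau=\mathbb E\,r_W=\bar r+d/4$.

*If $\hat L\le\bar r+d/4$, a partition exists.* Since $\phi\le k$, there is a compatible model with

$$H(W)\le H(c)+\tfrac12+2\zeta,\qquad\tau\le\bar r+\tfrac d4+\zeta.$$

Let $M(w)$ maximize $r_z$ among the $z$ with $P(w|z)>0$. Every $u$ with $P(X=1|Z=M(w),u)>0$ must have $b(0|1,u,w)=1$, because $Y=1$ is never observed. These states have total mass at least $r_{M(w)}$. Writing $M=M(W)$, we get $\tau\ge\mathbb E\,r_M$ and $r_M\ge r_Z$. Hence

$$\mathbb E[r_M-r_Z]\le\tfrac d4+\zeta\le\tfrac d2.\tag{7}$$

Let $\rho$ be the probability that $M$ and $Z$ have different first coordinates. On that event $r_M-r_Z\ge1/(2k)$, so (7) gives $\rho\le(100T)^{-2}$. Let $\tilde M=Z$ on that event and $\tilde M=M$ otherwise. Put $\eta=1/(20T)$. By Fano's inequality, together with $h(\rho)\le2\sqrt\rho$ and $\log(2k)\le k\le T$,

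$$H(\tilde M)\le H(M)+h(\rho)+\rho\log(2k)\le H(c)+\tfrac12+\eta.\tag{8}$$

Define

$$s_i=P\big(\tilde M=(i,1)\mid Z=(i,0)\big),\qquad\sigma=\sum_ic_is_i,\qquad\mu=\sum_ic_i\min(s_i,1-s_i).$$

Then $d\sigma/2=\mathbb E[r_{\tilde M}-r_Z]\le\mathbb E[r_M-r_Z]$. So (7) gives $\sigma\le\frac12+\eta$.

The inequality $h(\frac{1-s}2)\ge1-s+\frac12\min(s,1-s)$ holds at $s=0,\frac12,1$, and hence on $[0,1]$ by concavity. Therefore

$$H(\tilde M)=H(c)+\sum_ic_i\,h\Big(\frac{1-s_i}2\Big)\ge H(c)+1-\sigma+\frac\mu2.$$

Together with (8), this yields $|\sigma-\frac12|\le\eta$ and $\mu\le4\eta$. The set $S=\{i:s_i>\frac12\}$ then satisfies

$$|c(S)-\tfrac12|\le\mu+\eta\le5\eta<\frac1{2T}.$$

Since $c(S)$ is a multiple of $1/T$, it equals $1/2$. ∎

## F. Proof of Theorem 4.3

**Step 1: the latent variables.** By Theorem 3.4, $W$ has the states $\{0\}$, $\{1\}$ and $*=\{0,1\}$. Put $\alpha_z=P(Z=z,W=*)$. If some $\alpha_z=0$, then $W$ determines $Z$, which contradicts $\phi<H(Z)$. The budget on $W$ is the first condition in (6).

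As in Appendix B, spread the confounder onto the vertices of $D$. Then $U=(X_0,X_1)$ and $X=X_Z$, and the law $\Gamma$ of $U$ is a coupling of $f_0$ and $f_1$. Every such coupling has entropy at most $H(f_0)+H(f_1)\le\theta$. So $\Gamma$ may be any coupling.

**Step 2: fitting the data.** Fix $\alpha$ and $\Gamma$. Different treatments $x$ impose separate constraints on $b$, so fix $x$ and put $s_x=\Gamma(x,x)$. Define

$$\sigma(y)=s_x\,b(y|x,(x,x),*),\qquad\rho_z(y)=\sum_{u:\ x_z=x,\ x_{1-z}\ne x}\Gamma(u)\,b(y|x,u,*).$$

These can be arbitrary nonnegative vectors with totals $s_x$ and $f_z(x)-s_x$. Since $P(z,x,y,W=*)=\alpha_z(\sigma(y)+\rho_z(y))$, we need

$$\sigma(y)+\rho_z(y)\le C_z(x,\{y\})\quad\forall y,z.\tag{9}$$

Condition (9) is also sufficient. The residual $P(z,x,y)-\alpha_z(\sigma(y)+\rho_z(y))$ is nonnegative and has total $(\pi_z-\alpha_z)f_z(x)$. If it is nonzero, use its normalization as $b(\cdot|x,u,\{z\})$ for every $u$ with $x_z=x$.

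Since $C_z(x,\mathcal Y)\ge f_z(x)$, suitable $\rho_z$ exist whenever $\sigma(y)\le\min_zC_z(x,\{y\})$ for all $y$. Hence $(\alpha,\Gamma)$ can fit the data if and only if $s_x\le O_x(\mathcal Y)$ for all $x$.

**Step 3: the coupling.** We use the following fact. Let $\mu,\nu$ be nonnegative vectors with common total $M$, and let $o_x\ge0$. A coupling with $\Gamma(x,x)\le o_x$ for all $x$ exists if and only if $\mu(x)+\nu(x)-M\le o_x$ for all $x$.

Necessity is inclusion–exclusion. For sufficiency, take a coupling of minimum trace and suppose $\Gamma(x,x)>0$. If $\Gamma(x',x'')>0$ for some $x',x''\ne x$, we could move mass from these two cells to $(x,x'')$ and $(x',x)$ and lower the trace. So all mass lies in row $x$ or column $x$. Then $\Gamma(x,x)=\mu(x)+\nu(x)-M\le o_x$.

With $o_x=O_x(\mathcal Y)$, the fact shows that $\alpha$ is compatible exactly when all $\Delta_x\ge0$. This proves the first assertion of the theorem.

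Now let $\alpha\in\Omega$. To see whether $s_t\ge s$ is possible, subtract $s$ from $f_0(t)$, $f_1(t)$ and $o_t$, and apply the fact with total $1-s$. The condition at $t$ is still $\Delta_t\ge0$. The condition at $x\ne t$ becomes $s\le\Delta_x$. So the largest possible $s_t$ is

$$s^*=\min\Big\{f_0(t),\ f_1(t),\ O_t(\mathcal Y),\ \min_{x\ne t}\Delta_x\Big\}.$$

**Step 4: the target.** Take $x=t$ in Step 2, and write

$$P(Y_t\in E)=P(X=t,Y\in E)+P(X\ne t,Y_t\in E).$$

The data do not constrain $b(\cdot|t,u,\{z\})$ when $x_z\ne t$. Nor do they constrain $b(\cdot|t,u,*)$ when $x_0\neq t$ and $x_1\ne t$. It is optimal to support these distributions on $E^c$. The last term then equals $\sum_z\alpha_{1-z}\,\rho_z(E)$.

Given $\sigma$, we minimize $\rho_z(E)$ under (9) by filling $E^c$ first. The minimum is

$$\big(f_z(t)-s_t-[C_z(t,E^c)-\sigma(E^c)]\big)_+=\big(f_z(t)-C_z(t,E^c)-\sigma(E)\big)_+.$$

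For both $z$, this is smallest when $\sigma(E)$ is largest. Given $s_t$, the largest $\sigma(E)$ is $\min\{s_t,O_t(E)\}$. At $s_t=s^*$ this equals $e$. So the minimum of $P(Y_t\in E)$ for fixed $\alpha$ is $L_{t,E}(\alpha)$. Minimizing over $\Omega$ gives $LB$, and taking complements gives $UB$.

For binary $X$, the difference $s_0-s_1=1-f_0(1)-f_1(1)$ is fixed. One coupling therefore maximizes both $s_0$ and $s_1$. The outcome mechanisms of the two treatments are chosen separately, so $L_{1,E}(\alpha)$ and $L_{0,E^c}(\alpha)$ are attained in the same model. This proves the last assertion. ∎

## G. Proof of Proposition 4.4

**The sharp bound.** Let $\phi<1$ and $\epsilon=h^{-1}(\phi)$. Let $w^*$ be the most likely state of $W$, with probability $q^*$. From $H(W)\ge-\log q^*$ we get $q^*>1/2$. From $H(W)\ge h(q^*)$ we then get $q^*\ge1-\epsilon$.

Both $P(W)$ and $P(W|z)$ give $w^*$ probability at least $1-\epsilon/\pi_z$. Their total variation distance is therefore at most $\epsilon/\pi_z$. Since $Z-W-Y_t$ is a Markov chain,

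$$P(Y_t=1)\ge P(Y_t=1|z)-\frac\epsilon{\pi_z}\ge P(t,1|z)-\frac\epsilon{\pi_z}.$$

Choose $z$ attaining $r$, and use $h^{-1}(\phi)\sim\phi/\log(1/\phi)$ as $\phi\to0$.

**The relaxation.** The data allow $B(Y_t=1|z)$ to take any value in $[P(t,1|z),\,1-P(t,0|z)]$. Since $\mathcal I(\theta,0)\ne\emptyset$, these intervals intersect, so all of them contain $r$. For small $a>0$, we may therefore choose the value $r-a$ at $z^\circ$ and $r$ elsewhere.

The first constraint in (3) holds because $Y$ is binary and $\theta\ge1$. For the second,

$$I(Y_t;Z)\le\pi_{z^\circ}\,\mathrm{KL}\big(\mathrm{Bern}(r-a)\,\|\,\mathrm{Bern}(r)\big)\le\frac{\pi_{z^\circ}a^2}{r(1-r)\ln2}.$$

Choose $a$ so that the right-hand side equals $\phi$. Then

$$LB_{JK}\le r-\pi_{z^\circ}a=r-\sqrt{\pi_{z^\circ}\,r(1-r)\,\phi\ln2}.\qquad∎$$
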